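# FAST LEARNING WITHOUT CURVATURE ASSUMPTIONS: BERNSTEIN GEOMETRY HOLDS FOR ALMOST EVERY DISTRIBUTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Fast rates, with or without finite variance, are usually obtained by assuming that excess risk grows quadratically away from the optimum. We show that, up to logarithms, almost every distribution satisfies this assumption. Consider any loss class that is bounded and has finite pseudo-dimension on the support of a reference measure $\mu$. We construct one random measure $Q$ such that, for *every* distribution $P_0$ and every $\eta\in(0,1]$, the normalization of $P_0+\eta Q$ almost surely satisfies

$$\Delta_f,\Delta_g\le t\quad\Longrightarrow\quad \|\ell_f-\ell_g\|_{L^2(\mu)}^2\lesssim t\,\mathrm{polylog}(1/t).$$

The class need not be convex or smooth, and $P_0$ needs only a well-defined relative risk that is bounded below. For bounded losses of dimension $V$, empirical risk minimization then has expected excess risk $\widetilde O(V/(\eta n))$, and we prove a matching lower bound. Under a $q$-th moment, $1<q\le2$, increment regularity alone now yields fractional Bernstein geometry. The resulting exponents are $2(q-1)/q$ for misspecified non-convex least squares and $1$ for binary decisions with infinite-variance costs.

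For vector quantization, almost every Student-$t$ mixture in $\mathbb R^d$ with more than $2kd$ components has a unique optimal bounded $k$-point codebook and global quadratic growth. No separation or margin condition is needed.

## 1 INTRODUCTION

A fast-rate theorem combines a bound on fluctuations with a bound on curvature. Anonymous (2027) makes this explicit for relative losses that have no variance. Suppose their $L^q$ increments have order $a$ in some distance, and the excess risk $\Delta_f$ grows like the $m$-th power of that distance. Then the fractional Bernstein condition

$$\mathbb E|\ell_f-\ell_{f^\star}-\Delta_f|^q\le B\Delta_f^\gamma \tag{1.1}$$

holds with $\gamma=aq/m$, and a finite class can be learned with rate exponent $(q-1)/(q-\gamma)$.

The increment bound can usually be read off the loss. The growth bound depends on the unknown distribution and is much harder to check. For quantization, that paper verifies it near one codebook of a symmetric, well-separated, two-component mixture. This leaves a basic question: *is risk growth a special property of a distribution, or the typical one?*

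We prove that it is typical. Add to an arbitrary distribution a small amount of randomly weighted mass, placed without knowledge of that distribution. The near-minimizers of the new risk then satisfy

$$\mathbb E\,\mathrm{diam}\{f:\Delta_f\le t\}\lesssim \sqrt{Vt/\eta}\,\log^3(e+\eta/t), \tag{1.2}$$

where $V$ is the dimension of the class and $\eta$ is the added mass.

**What "almost every" means.** The space of distributions has no Lebesgue measure. The standard substitute is *prevalence* (Hunt et al., 1992; Anderson & Zame, 2001). A property is prevalent if a single compactly supported random perturbation produces it almost surely from every starting point. Our theorem has this form. It is also quantitative, so it gives a smoothed analysis in the sense of Spielman & Teng (2004).

**Why finite-dimensional arguments do not suffice.** Alexandrov's theorem gives generic quadratic growth when the losses span a finite-dimensional space. Even threshold classifiers span an infinite-dimensional one. As two hypotheses approach each other, their loss difference can move into directions that no fixed finite set of perturbations detects. We must therefore perturb at every scale, and prevent the bounds from deteriorating from one scale to the next.

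**Statistical picture.** The table lists the exponent $\beta$ in the rate $n^{-\beta}$, ignoring logarithms.

| Problem | Worst case | Almost every distribution |
|---|---|---|
| Bounded loss, finite pseudo-dimension | $1/2$ | $1$ |
| Bounded loss, entropy $s^{-p}$ with $p<2$ | $1/2$ | $2/(2+p)$ |
| Non-convex least squares, $q$-th moment | $(q-1)/q$ | $2(q-1)/q$ |
| Binary decisions, costs with a $q$-th moment | $(q-1)/q$ | $1$ |

**Proof strategy.** We bound the expected Laplacian of the optimal value with respect to the random weights at each scale. Kirszbraun's theorem writes the losses at scale $j+1$ as a $(1+1/j)$-Lipschitz function of the losses at scale $j$, plus a small remainder. Gaussian integration by parts then gives a recursion that loses only a polynomial factor in $j$.

**Contributions.**

1. We prove generic risk growth for every class with uniform entropy exponent $p<2$ (Theorem 3.1). For bounded losses, empirical risk minimization attains, up to logarithms, the rate usually derived from the strongest Bernstein condition (Theorem 3.2). For $p=0$, the dependence on $V$, $\eta$ and $n$ is optimal (Theorem 3.3).
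2. We remove the growth assumption from fast learning below finite variance, for infinite classes. The learner does not use $q$, $B$, $\gamma$ or the perturbation (Theorem 4.2).
3. We prove uniqueness and global quadratic growth for almost every Student-$t$ mixture with enough components, over the full continuous space of bounded codebooks (Theorem 5.1).

## 2 RELATIVE RISK AND GENERIC DISTRIBUTIONS

Let $\{\ell_f:f\in\mathcal F\}$ be measurable losses on a space $\mathcal Z$. We take $\mathcal F$ countable to avoid measurability questions. Continuously parametrized classes are handled through a dense subset. Subtracting one fixed loss from all the others, we assume $\ell_{f_0}=0$ for some $f_0$.

A distribution $P$ is *admissible* if every $\ell_f$ is integrable and $\inf_fP\ell_f>-\infty$. Its relative excess risk is $\Delta_f=P\ell_f-\inf_gP\ell_g$. The original absolute risks may all be infinite.

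For a measure $\omega$, write $d_\omega(f,g)=\|\ell_f-\ell_g\|_{L^2(\omega)}$, and let $N(\mathcal F,d_\omega,s)$ be the covering number at radius $s$.

**Assumption 2.1 (Bounded window).** There is a measurable $W\subseteq\mathcal Z$ on which $|\ell_f-\ell_g|\le1$ for all $f,g$. For some $V\ge1$ and $p\in[0,2)$, every probability measure $\omega$ on $W$ satisfies

$$\log N(\mathcal F,d_\omega,s)\le Vs^{-p}\log(e/s),\qquad 0<s\le1. \tag{2.1}$$

Nothing is assumed outside $W$. A class of finite pseudo-dimension satisfies (2.1) with $p=0$ and $V$ proportional to that dimension (Haussler, 1995).

Fix any probability measure $\mu$ on $W$, and put

$$\alpha=\frac2{2+p},\qquad \varphi_j=(Vj2^{-j})^\alpha,\qquad m_j=\frac1{j(j+1)}.$$

**Definition 2.2 (Regular array).** Let $z_{ji}\in W$ for $j\ge1$ and $1\le i\le2^j$. Let $\mu_j$ be the empirical measure of row $j$. For $A\ge1$, the array is *$A$-regular* if

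$$|d_{\mu_j}(f,g)-d_\mu(f,g)|\le A\sqrt{\varphi_j}\qquad\text{for all }j,f,g. \tag{2.2}$$

**Lemma 2.3 (Random arrays are regular).** *An i.i.d. array drawn from $\mu$ is almost surely $A$-regular for some finite $A$. With probability at least $2/3$, it is $A$-regular for a constant $A$ depending only on $p$.*

From now on, fix a regular array. Constants $C$, and those implicit in $\lesssim$, depend only on $p$ and $A$ unless indicated otherwise.

**Definition 2.4 (Random perturbation).** Let the $G_{ji}$ be independent standard Gaussians, each conditioned on $|G_{ji}|\le3j$. For admissible $P_0$ and $\eta\in(0,1]$, set

$$Q=\sum_{j\ge1}\frac{m_j}{2^j}\sum_{i=1}^{2^j}\Big(1+\frac{G_{ji}}{3j}\Big)\delta_{z_{ji}},\qquad P=\frac{P_0+\eta Q}{1+\eta Q(W)}. \tag{2.3}$$

The mean $\bar Q=\sum_jm_j\mu_j$ is a probability measure, and $0\le Q\le2\bar Q$. The law of $Q$ does not depend on $P_0$, and its support is compact in total variation.

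**Interpretation.** The $i$-th atom of $Q$ has mean weight of order $1/(i\log^2i)$. One may take $\mu=P_0$ when $W=\mathcal Z$. Then $P$ is the original source with a small proportion of repeated examples, whose frequencies follow a noisy Zipf law.

## 3 GENERIC GROWTH AND SHARP SMOOTHED RATES

All excess risks below refer to the perturbed distribution $P$. Write $d_*=d_{\mu+\bar Q}$, so that $d_*\ge d_\mu$. Put $\operatorname{Log}x=\log(e+x)$ and

$$D(t)=\sup\{d_*(f,g):\Delta_f\le t,\ \Delta_g\le t\}.$$

**Theorem 3.1 (Generic growth).** *Under Assumption 2.1, for every admissible $P_0$, every $\eta\in(0,1]$ and every $t>0$,*

$$\mathbb E\,D(t)\le C\,(Vt/\eta)^{1/(2+p)}\operatorname{Log}^3(\eta/t). \tag{3.1}$$

*Moreover, there is a random variable $\Xi\ge1$ with $\mathbb E\,\Xi\le C$ such that, almost surely,*

$$D(t)\le\Xi\,(Vt/\eta)^{1/(2+p)}\operatorname{Log}^5(\eta/t)\qquad\text{for all }t>0. \tag{3.2}$$

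Thus the risk has global growth of order $2+p$, up to logarithms. For $p=0$ the growth is quadratic. Any two minimizers have the same loss $\mu$-almost everywhere.

**Proof idea.** If two distant hypotheses are both nearly optimal, a little extra Gaussian noise improves the optimal value substantially. The average improvement is governed by a Laplacian. For $p=0$, the direct bound on the Laplacian for row $j$ is about $2^{j/2}$, which would give only cubic growth. Comparing consecutive rows reduces this to $O(Vj^6/\eta)$. Appendix B contains the proof.

The same estimate controls learning directly. This is sharper than inserting (3.2) into a standard Bernstein bound.

**Theorem 3.2 (Generic rate for bounded losses).** *Suppose Assumption 2.1 holds with $W=\mathcal Z$, and $P_0\le\kappa\mu$. Given $n\ge2$ observations from $P$, let $\widehat f$ minimize the empirical risk to within $1/n$. Then*

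$$\mathbb E\,\Delta_{\widehat f}\le\frac{C\kappa}{\eta}\Big(\frac Vn\Big)^{2/(2+p)}\log^6n, \tag{3.3}$$

*where the expectation is over $Q$ and the sample.*

For $p=0$, the rate $V/(\eta n)$ is the one for classification with Massart margin $\eta$ (Massart & Nédélec, 2006). Here there is no margin, the model may be misspecified, and the loss is arbitrary. No other perturbation of the same size does better.

**Theorem 3.3 (Matching lower bound).** *For every integer $V\ge1$, there are a classification problem and a measure $\mu$, satisfying Assumption 2.1 with $p=0$ and $W=\mathcal Z$, with the following property. Replace $Q$ in (2.3) by any random positive measure of mass at most $2$ whose law does not depend on $P_0$. If $\eta\le1/16$ and $n\ge V/\eta^2$, every learner satisfies*

$$\sup_{P_0\le2\mu}\mathbb E\,\Delta_{\widehat f}\ge c\,\frac V{\eta n},$$

*where $c>0$ is universal.*

**Why the perturbation has atoms.** Perturbations with bounded densities cannot give Theorem 3.1.

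**Proposition 3.4 (Diffuse perturbations fail).** *For every integer $D\ge2$ and prime $s\ge5$, there are a class and a measure $\mu$, satisfying Assumption 2.1 with $p=0$ and $V\lesssim D$, with the following property. Replace $Q$ by any random positive measure on $W$ of mass at most $2$, with $\|dQ/d\mu\|_{L^2(\mu)}\le b$ and law independent of $P_0$. Let $\eta\le1/4$. Then, for some $P_0$, with probability at least $1/2$ there are $f,g$ such that*

$$d_\mu(f,g)\ge s^{-1/2},\qquad \Delta_f,\Delta_g\le b\,s^{-(D+1)/2}.$$

Letting $s\to\infty$ shows that such perturbations cannot guarantee a uniform growth bound of order below $D+1$. Both lower bounds are proved in Appendix C.

## 4 FRACTIONAL BERNSTEIN GEOMETRY FROM INCREMENTS ALONE

We now allow heavy tails outside $W$. Of the two primitive conditions in Anonymous (2027), we keep only the one on increments.

**Assumption 4.1 ($L^q$ increments).** For some $q\in(1,2]$, $a\in(0,2/q]$ and $\kappa\ge1$,

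$$\|\ell_f-\ell_g\|_{L^q(P_0+\bar Q)}\le\kappa\,d_*(f,g)^a\qquad\text{for all }f,g.$$

When $a\le1$, the $\bar Q$ part is automatic, and it suffices to check $\|\ell_f-\ell_g\|_{L^q(P_0)}\lesssim d_\mu(f,g)^a$.

For learning, suppose also that the sets $\{\ell_f-\ell_g>u\}$, with $f,g\in\mathcal F$ and $u\in\mathbb R$, have VC dimension at most $V$. Put $L=V\log n+\log(1/\delta)$ and $K=\lceil C_1L\rceil$, where $C_1$ is a large universal constant.

Given observations $Y_1,\dots,Y_n$, delete the $K$ largest and $K$ smallest values of $(\ell_f-\ell_g)(Y_i)$. Let $\widehat D(f,g)$ be the sum of the remaining values divided by $n$. The *trimmed selector* $\widehat f$ minimizes $\sup_g\widehat D(f,g)$ to within $1/n$.

**Theorem 4.2 (Generic fast learning below finite variance).** *Let Assumption 2.1 hold with $p=0$, and let Assumption 4.1 hold. Set $\gamma=aq/2$ and $B=2\kappa^q(\Xi^2V/\eta)^\gamma$. Almost surely, for all $t>0$,*

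$$\Delta_f,\Delta_g\le t\quad\Longrightarrow\quad P|\ell_f-\ell_g|^q\le Bt^\gamma\operatorname{Log}^{10\gamma}(\eta/t). \tag{4.1}$$

*If the VC condition above holds and $n>2K$, then with probability at least $1-\delta$ over the sample,*

$$\Delta_{\widehat f}\le C_q\,(B\log^{12}n)^{1/(q-\gamma)}\Big(\frac Ln\Big)^{\frac{q-1}{q-\gamma}}. \tag{4.2}$$

In particular, when a minimizer exists, (1.1) holds almost surely for every exponent below $aq/2$. In the next two examples, $\mathbb E_{P_0}[|Y|^q\mid X]$ is bounded, $\mu=P_0(\cdot\mid W)$, and the loss is rescaled by a constant.

**Misspecified non-convex regression.** Let $\ell_f=(Y-f(X))^2$, where $f$ ranges over a semialgebraic parametric class with values in $[-1,1]$. Clipped ReLU networks of a fixed architecture are one example. Both dimension conditions hold (Goldberg & Jerrum, 1995).

Take $W=\{|y|\le b\}$, and assume the noise is nondegenerate there: $\mathbb E[(Y-u)^2\mathbf 1_W\mid X]\ge c>0$ for all $|u|\le1$. Since $\ell_f-\ell_g=(f-g)(f+g-2Y)$,

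$$\|\ell_f-\ell_g\|_{L^q(P_0)}\le C'\|f-g\|_{L^2(P_0)}\le C''d_\mu(f,g).$$

Hence $a=1$, and the generic exponent is $2(q-1)/q$.

**Binary decisions with heavy-tailed costs.** Let $\ell_f=Yf(X)$ for a $\{0,1\}$-valued VC class. Take $W=\{1/b\le|y|\le b\}$ and assume $P_0(W\mid X)\ge c>0$. Then $P_0|\ell_f-\ell_g|^q\le C'P_0(f\ne g)\le C''d_\mu(f,g)^2$. On $W$, the function $|\ell_f-\ell_g|^q$ is at most a constant times $|\ell_f-\ell_g|^2$. Hence $a=2/q$ and $\gamma=1$. The generic rate is $1/n$ up to logarithms, for every $q>1$.

The exponent for $a=1$ cannot be improved in general; see Appendix C.3.

## 5 GENERIC STUDENT-$t$ MIXTURES: QUANTIZATION WITHOUT SEPARATION

For quantization, a smooth finite-dimensional perturbation suffices, and the growth bound has no logarithms.

Let $\mathcal C_\rho$ be the set of $k$-point codebooks in the closed ball of radius $\rho>0$ in $\mathbb R^d$. Let $\ell_C(x)=\min_j\|x-c_j\|^2-\|x\|^2$. Write $d_{\rm perm}$ for the Euclidean distance between codebooks, minimized over relabelings.

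**Theorem 5.1 (Generic global curvature).** *Fix $\nu>1$, an integer $N>2kd$, and scales $s_1,\dots,s_N>0$. For Lebesgue-almost every choice of locations $z_i\in\mathbb R^d$ and weights $w$ in the simplex, the mixture*

$$P=\sum_{i=1}^Nw_i\,t_\nu(z_i,s_i^2I_d)$$

*has a relative-optimal codebook $C^\star\in\mathcal C_\rho$ that is unique up to relabeling. For some $\lambda>0$,*

$$\Delta(C)\ge\lambda\,d_{\rm perm}(C,C^\star)^2\qquad\text{for every }C\in\mathcal C_\rho. \tag{5.1}$$

*The same holds if the mixture has an additional component $w_0P_0$, where $P_0$ is any fixed law with a finite first moment.*

The components may overlap arbitrarily, and optimal centers may lie on the boundary of the ball.

**Corollary 5.2 (Continuous quantization with infinite variance).** *Let $P$ satisfy (5.1), and suppose $M_q=(P\|X\|^q)^{1/q}<\infty$ for some $q\in(1,2]$. Then (1.1) holds on all of $\mathcal C_\rho$ with $\gamma=q/2$. Take $V\asymp dk^2\log(2k)$ and $n>2K$. With probability at least $1-\delta$, the trimmed selector satisfies*

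$$\Delta(\widehat C)\le C_q\frac{(M_q+\rho)^2}{\lambda}\Big(\frac Ln\Big)^{2(q-1)/q}\log^4n+\frac5n.$$

For pure Student-$t$ mixtures this applies whenever $1<q<\nu\le2$, where every absolute distortion is infinite. The learner needs no dictionary containing $C^\star$ and no neighborhood of it.

## 6 RELATED WORK AND POSITIONING

**Fast rates under assumed curvature.** Bernstein and margin conditions drive localized risk bounds for bounded losses (Bartlett et al., 2005; Massart & Nédélec, 2006). They play the same role under heavy tails (Dinh et al., 2016; Mathieu & Minsker, 2021; Anonymous, 2027). Mendelson (2008) derives such a condition for non-convex regression when the target stays away from targets with several best approximations. Without such conditions, rates close to $n^{-1/2}$ can persist even for a fixed distribution (Hanneke & Moran, 2026). To our knowledge, no earlier result shows that near-quadratic growth is prevalent for all classes of finite pseudo-dimension.

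Our selector is the usual pairwise min-max rule, used with trimmed means (see Lugosi & Mendelson, 2021). We claim no novelty for it.

**Generic optimization.** Quadratic growth under almost every linear perturbation is known in finite dimensions (Bolte et al., 2011; Drusvyatskiy et al., 2016). Isolation lemmas are the discrete counterpart (Mulmuley et al., 1987; Beier & Vöcking, 2006). Theorem 5.1 combines the finite-dimensional argument with a dimension count in the style of Sontag (2002) and Amir et al. (2023).

**Gaussian perturbations.** Bounding a smoothed Hessian trace by a Gaussian width appears in Abernethy et al. (2014). Our soft-maximum interpolation follows Chatterjee (2005). The closest construction is that of Block et al. (2022), who stabilize an online learner with Gaussian-weighted draws from a base measure and control its near-minimizers in $L^2$. Kirszbraun extension is used to build stable decoders by Cohen et al. (2022). The new step here is the recursion across scales in Lemma B.1.

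**Quantization.** Levrard (2015) assumes a margin condition and bounded support. Dinh et al. (2016) assume finitely many minimizers, positive-definite Hessians, and moments of order at least $4k(d+1)$. Anonymous (2027) reaches infinite variance for local finite dictionaries under separation, and leaves curvature for general mixtures open. Blanchard et al. (2025) show that optimal codebooks can fail to exist under infinite variance when they are unconstrained, which is why we keep the radius $\rho$.

## 7 DISCUSSION, LIMITATIONS, AND FUTURE WORK

In the exponent $\gamma=aq/m$, the growth order $m$ is normally treated as an independent feature of the problem. For classes of finite pseudo-dimension, one may take $m=2$, up to logarithms, at almost every distribution. Tails and increments then suffice to give a fast rate.

A generic statement does not certify any particular distribution. Exact symmetries can create ties, and a structured model may lie entirely inside the exceptional set. The general theorem uses atomic perturbations, and Proposition 3.4 shows that it has no analogue for bounded densities. The constant $\lambda$ in Theorem 5.1 is not explicit. We have not optimized the logarithms, and we make no computational claims.

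Two natural questions remain. Which classes admit quadratic growth under diffuse perturbations? Is the growth order $2+p$ optimal when $p>0$?

## A TECHNICAL PRELIMINARIES

### A.1 Empirical distances

**Lemma A.1.** *Let $\omega_N$ be the empirical measure of $N\ge2$ draws from a probability measure $\omega$ on $W$. Put $\varphi=(V\log N/N)^\alpha$. With probability at least $1-N^{-2}$,*

$$\sup_{f,g}|d_{\omega_N}(f,g)-d_\omega(f,g)|\le C_p\sqrt\varphi.$$

*Proof.* We may assume $\varphi\le1$. The functions $h=(\ell_f-\ell_g)^2$ take values in $[0,1]$, so $\omega h^2\le\omega h$. Their uniform entropy at radius $s$ is at most twice that of $\mathcal F$ at radius $s/4$. Put

$$S_r=\sup\{|(\omega_N-\omega)h|:\omega h\le r^2\}.$$

For functions bounded by one with second moments at most $r^2$, the local maximal inequality (van der Vaart & Wellner, 2011, Theorem 2.1) gives

$$\mathbb ES_r\lesssim \frac{J(r)}{\sqrt N}+\frac{J(r)^2}{r^2N},$$

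where $J$ is the uniform entropy integral. For $\sqrt\varphi\le r\le2$, (2.1) gives

$$J(r)/\sqrt N\lesssim r^{1-p/2}\sqrt{V\log N/N}\le r\sqrt\varphi.$$

Hence $\mathbb ES_r\lesssim r\sqrt\varphi$.

By Bousquet (2002), $S_r\lesssim\mathbb ES_r+r\sqrt{x/N}+x/N$ with probability at least $1-e^{-x}$. Take $x=C\log N$ and a union bound over the $O(\log N)$ dyadic values of $r$. Since $\log N/N\le\varphi$, we obtain

$$|(\omega_N-\omega)h|\lesssim\sqrt{\varphi\,\omega h}+\varphi\qquad\text{for all }h.$$

This implies $|\sqrt{\omega_Nh}-\sqrt{\omega h}|\lesssim\sqrt\varphi$. □

*Proof of Lemma 2.3.* Apply Lemma A.1 with $N=2^j$. The failure probabilities sum to $1/3$. By Borel–Cantelli, only finitely many rows fail, and these are absorbed by enlarging $A$. □

### A.2 Lipschitz decoding

For a map $e$ from $\mathcal F$ into a Euclidean space, write $w(e)=\mathbb E\sup_f\langle G,e(f)\rangle$, where $G$ is standard Gaussian.

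**Lemma A.2.** *Let $x,y$ map $\mathcal F$ into finite-dimensional Euclidean spaces. Suppose both are $2$-Lipschitz for $d_\omega$, for one probability measure $\omega$ on $W$. Suppose also that, for some $\Lambda,\theta\ge1$ and $j\ge1$,*

$$|x(f)-x(g)|\le\Lambda\max\{|y(f)-y(g)|,\ \theta\sqrt{\varphi_j}\}\qquad\text{for all }f,g.$$

*Then $x=\Phi\circ y+e$, where $\Phi$ is $\Lambda$-Lipschitz and $w(e)\lesssim\Lambda\theta\,2^{j/2}\varphi_j$.*

*Proof.* Let $r=\theta\sqrt{\varphi_j}$. Choose a maximal set $S\subseteq\mathcal F$ whose $y$-images are $r$-separated. The map $y(g)\mapsto x(g)$ is $\Lambda$-Lipschitz on $y(S)$. By Kirszbraun's theorem, it extends to a $\Lambda$-Lipschitz map $\Phi$ on the whole space.

Each $f$ has some $g\in S$ with $|y(f)-y(g)|\le r$. Therefore

$$|e(f)|\le|x(f)-x(g)|+|\Phi(y(g))-\Phi(y(f))|\le2\Lambda r.$$

The map $e$ is also $4\Lambda$-Lipschitz for $d_\omega$. Dudley's entropy bound gives $w(e)\lesssim\Lambda I(r)$, where

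$$I(r)=\int_0^{r\wedge1}\sqrt{Vs^{-p}\log(e/s)}\,ds.$$

Concavity gives $I(r)\le\theta I(\sqrt{\varphi_j})$. Since $\varphi_j\ge2^{-j}$,

$$I(\sqrt{\varphi_j})\lesssim\sqrt{Vj}\,\varphi_j^{(2-p)/4}=2^{j/2}\varphi_j.\qquad\square$$

## B PROOFS OF THE GENERIC UPPER BOUNDS

### B.1 Gaussian form of the risk

Define

$$x_j(f)=-2^{-j/2}\big(\ell_f(z_{ji})\big)_{i\le2^j},\qquad \sigma_j=\frac{\eta m_j}{3j\,2^{j/2}}.$$

Then $|x_j(f)|\le1$ and $|x_j(f)-x_j(g)|=d_{\mu_j}(f,g)$. The negative unnormalized risk is

$$H(f)=-(P_0+\eta\bar Q)\ell_f+\sum_{j\ge1}\sigma_j\langle G_j,x_j(f)\rangle.$$

The normalizing constant in (2.3) is at most $3$, so

$$\sup H-H(f)\le3\Delta_f. \tag{B.1}$$

Write $\mathbb E^\circ$ for expectation when the $G_{ji}$ are unconditioned Gaussians. Since $\sum_j\sigma_j\mathbb E^\circ|G_j|<\infty$ and $P_0$ is admissible, $\sup H$ is integrable. The conditioning event fails with probability at most $\sum_j2^{j+1}e^{-9j^2/2}<1/2$. Hence

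$$\mathbb EX\le2\,\mathbb E^\circ X\qquad\text{for every }X\ge0. \tag{B.2}$$

### B.2 The recursion across scales

Fix a finite set $T\subseteq\mathcal F$, any function $h:T\to\mathbb R$, a number $\vartheta>0$, and an integer $J\ge1$. Consider the random probability measure on $T$ given by

$$\pi(f)\propto\exp\Big(\vartheta h(f)+\vartheta\sum_{j\le J}\sigma_j\langle G_j,x_j(f)\rangle\Big).$$

For deterministic maps $y,y'$ from $T$ into the same Euclidean space, put

$$\mathcal E(y,y')=\vartheta\,\mathbb E^\circ\sum_i\operatorname{Cov}_\pi(y_i,y_i'),\qquad \mathcal E(y)=\mathcal E(y,y).$$

This bilinear form is positive semidefinite, and

$$\mathcal E(y)=\frac\vartheta2\,\mathbb E^\circ\sum_{f,g\in T}\pi(f)\pi(g)\,|y(f)-y(g)|^2. \tag{B.3}$$

**Lemma B.1 (Multiscale trace bound).** *Uniformly over $T$, $h$, $\vartheta$ and $j\le J$,*

$$\mathcal E(x_j)\le U_j:=C\eta^{-1}j^52^j\varphi_j.$$

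*Proof.* For $e:T\to\mathbb R^{2^j}$, the derivative of $\sum_f\pi(f)e_i(f)$ in $G_{ji}$ is $\vartheta\sigma_j\operatorname{Cov}_\pi(x_{ji},e_i)$. Gaussian integration by parts therefore gives

$$\sigma_j\,\mathcal E(x_j,e)=\mathbb E^\circ\sum_f\pi(f)\langle G_j,e(f)\rangle\le w(e). \tag{B.4}$$

Taking $j=1$ and $e=x_1$ gives $\mathcal E(x_1)\le\sqrt2/\sigma_1\lesssim1/\eta$.

Now let $j<J$. The sequence $\varphi_j$ is nonincreasing, so (2.2) yields

$$d_{\mu_{j+1}}\le d_{\mu_j}+2A\sqrt{\varphi_j}\le(1+1/j)\max\{d_{\mu_j},\ 2Aj\sqrt{\varphi_j}\}.$$

Apply Lemma A.2 with $\omega=(\mu_j+\mu_{j+1})/2$. It gives $x_{j+1}=\Phi\circ x_j+e$, where $\Phi$ is $(1+1/j)$-Lipschitz and $w(e)\lesssim j2^{j/2}\varphi_j$. Both $\Phi$ and $e$ are deterministic.

By positive semidefiniteness, (B.3) and (B.4),

$$\begin{aligned}\mathcal E(x_{j+1})&=\mathcal E(x_{j+1},\Phi\circ x_j)+\mathcal E(x_{j+1},e)\\&\le\tfrac12\mathcal E(x_{j+1})+\tfrac12(1+1/j)^2\,\mathcal E(x_j)+w(e)/\sigma_{j+1}.\end{aligned}$$

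Since $1/\sigma_{j+1}\lesssim j^32^{j/2}/\eta$, this rearranges to

$$\frac{\mathcal E(x_{j+1})}{(j+1)^2}\le\frac{\mathcal E(x_j)}{j^2}+\frac C\eta\,j^22^j\varphi_j.$$

The sequence $2^j\varphi_j$ is nondecreasing and at least $1$. Summing over $j$ proves the claim. □

### B.3 The effect of additional noise

Define the concatenated map

$$y_J=(x_J,\sqrt{m_1}\,x_1,\dots,\sqrt{m_J}\,x_J).$$

Lemma B.1 gives $\mathcal E(y_J)\le2U_J$. By (2.2), the distance $d_\mu$ and every $d_{\mu_j}$ with $j>J$ are at most $d_{\mu_J}+2A\sqrt{\varphi_J}$. Consequently,

$$d_*(f,g)\lesssim|y_J(f)-y_J(g)|+\sqrt{\varphi_J}. \tag{B.5}$$

**Lemma B.2.** *Let $\Phi$ be a deterministic $\Lambda$-Lipschitz map between Euclidean spaces. Let $G'$ be an independent standard Gaussian vector. Then*

$$\mathbb E^\circ\Big[\sup_f\big(H(f)+\langle G',\Phi(y_J(f))\rangle\big)-\sup H\Big]\le\Lambda^2U_J.$$

*Proof.* Put $y=\Phi\circ y_J$. For finite $T$ and $s\in[0,1]$, let

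$$\psi(s)=\frac1\vartheta\,\mathbb E^\circ\log\sum_{f\in T}\exp\big(\vartheta H(f)+\vartheta\sqrt s\,\langle G',y(f)\rangle\big).$$

Integration by parts in $G'$ gives

$$\psi'(s)=\frac\vartheta2\,\mathbb E^\circ\sum_i\operatorname{Var}_{\pi_s}(y_i),$$

where $\pi_s$ is proportional to the summands above.

Condition on $G'$ and on the rows $G_j$ with $j>J$. Then $\pi_s$ has the form considered in Section B.2, for some $h$. Lemma B.1 is uniform in $h$, so (B.3) gives $\psi'(s)\le\Lambda^2U_J$.

Integrate over $s$ and let $\vartheta\to\infty$. Finally let $T\uparrow\mathcal F$, using monotone convergence for each of the two suprema. □

### B.4 Proof of Theorem 3.1

Let $S=\{f:\sup H-H(f)\le3t\}$, and let $R$ be the diameter of $y_J(S)$. For fixed vectors $u,v$,

$$\mathbb E\max\{\langle G',u\rangle,\langle G',v\rangle\}=|u-v|/\sqrt{2\pi}.$$

Thus, for every $G$ and every $\Lambda>0$,

$$\mathbb E_{G'}\sup_f\big(H(f)+\Lambda\langle G',y_J(f)\rangle\big)-\sup H\ge\frac{\Lambda R}{\sqrt{2\pi}}-3t.$$

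Lemma B.2 gives $\mathbb E^\circ R\lesssim t/\Lambda+\Lambda U_J$. Optimize over $\Lambda$, and apply (B.1), (B.2) and (B.5):

$$\mathbb ED(t)\lesssim\sqrt{tU_J}+\sqrt{\varphi_J}.$$

For $t\le\eta$, take $J=\lceil\log_2(2\eta/t)\rceil$. Then $tU_J\lesssim J^5\varphi_J$ and $\varphi_J\le J(Vt/\eta)^\alpha$. This proves (3.1). For $t>\eta$, the bound follows from $D(t)\le\sqrt2$.

For (3.2), put $t_l=\eta2^{-l}$ and

$$\Xi_0=\sum_{l\ge0}\frac{D(t_l)}{(l+1)^5\,(V2^{-l})^{\alpha/2}}.$$

By (3.1), $\mathbb E\,\Xi_0\lesssim\sum_l(l+1)^{-2}$. Since $D$ is nondecreasing, (3.2) holds with $\Xi=C(1+\Xi_0)$. □

### B.5 Proof of Theorem 3.2

**Reduction to a Gaussian supremum.** Fix $Q$, and let $P_n$ be the empirical measure of the sample. For each fixed $g$, approximate empirical optimality gives

$$\Delta_{\widehat f}\le\sup_f\big[2(P-P_n)\ell_f-\Delta_f\big]-2(P-P_n)\ell_g+2\Delta_g+2/n.$$

Take expectations and let $\Delta_g\downarrow0$. Symmetrize, splitting $\Delta_f$ equally between the sample and its independent copy. Then replace the random signs by standard Gaussians $g_i$, using Jensen's inequality. With $c_0=4\sqrt{\pi/2}$,

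$$\mathbb E[\Delta_{\widehat f}\mid Q]\le\frac2n+\mathbb E\sup_f\Big[\frac{c_0}n\sum_{i\le n}g_i\ell_f(Y_i)-\Delta_f\Big]. \tag{B.6}$$

**Making the sample independent of $Q$.** Let $\bar P=(P_0+2\bar Q)/3$. Since $P\le3\bar P$, the law $\bar P$ is a mixture that gives weight $1/3$ to $P$. A sample $Y'_1,\dots,Y'_{6n}$ from $\bar P$ therefore contains at least $n$ draws from that component with probability at least $1/2$.

By Jensen's inequality, the Gaussian expectation in (B.6) is nonnegative and cannot decrease when points are added. So the last term of (B.6) is at most twice the same expression with the sum taken over $Y'_1,\dots,Y'_{6n}$. The law $\bar P$ does not depend on $Q$.

Put $x(f)=(6n)^{-1/2}(\ell_f(Y_i'))_i$ and $s=3c_0\sqrt{6/n}$. By (B.1) and (B.2),

$$\mathbb E\Delta_{\widehat f}\lesssim\frac1n+\mathbb E_{Y'}\mathbb E^\circ\Big[\sup_f\big(H(f)+s\langle G',x(f)\rangle\big)-\sup H\Big]. \tag{B.7}$$

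**Decoding the sample.** Take $J=\lceil\log_2n\rceil$. We have $d_{\bar P}\le\sqrt\kappa\,d_*$. By Lemma A.1 and (B.5), with probability at least $1-(6n)^{-2}$ over $Y'$,

$$|x(f)-x(g)|\le C\sqrt\kappa\,\max\{|y_J(f)-y_J(g)|,\sqrt{\varphi_J}\}.$$

On this event apply Lemma A.2, with $\omega$ the average of $\mu_J$, $\bar Q$ and the empirical measure of $Y'$. It gives $x=\Phi\circ y_J+e$. Lemma B.2, applied to $s\Phi$, bounds the inner expectation in (B.7) by

$$C\kappa s^2U_J+s\,w(e)\lesssim\kappa\eta^{-1}J^5\varphi_J.$$

Off this event, the inner expectation is at most $s\,\mathbb E|G'|\lesssim1$. Since $\varphi_J\lesssim(V/n)^\alpha\log n$, (3.3) follows. □

## C LOWER BOUNDS

### C.1 Proof of Theorem 3.3

Let $\mathcal Z=\{1,\dots,V\}\times\{\pm1\}$, with $\mu$ uniform. Take all $2^V$ classifiers under zero-one loss. Put

$$P_0(x,y)=\frac{1+y\theta_x}{2V},$$

where the $\theta_x$ are independent and uniform on $[-8\eta,8\eta]$. Then $P_0\le2\mu$.

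Condition on $Q$. At least $V/2$ points $x$ satisfy $Q(\{x\}\times\{\pm1\})\le4/V$. For such a point, put $c_x=\eta V(Q(x,1)-Q(x,-1))$, so that $|c_x|\le4\eta$. The optimal label at $x$ is the sign of $\theta_x+c_x$. A wrong label costs at least $|\theta_x+c_x|/(3V)$.

Let $r=\frac18\sqrt{V/n}\le\eta$. The event $r/2\le|\theta_x+c_x|\le r$ has probability $r/(16\eta)$. On this event, the sign of $\theta_x+c_x$ is uniform given its absolute value and the other coordinates.

Reversing this sign changes two unnormalized masses by at most $r/V$ each, and both masses are at least $1/(4V)$. The $\chi^2$ divergence between the two laws is therefore at most $8r^2/V$. The Kullback–Leibler divergence between the two $n$-samples is at most $1/8$. By Pinsker's inequality, the learner errs at $x$ with conditional probability at least $1/4$.

The Bayes excess risk is thus at least

$$\frac V2\cdot\frac r{16\eta}\cdot\frac14\cdot\frac r{6V}=c\,\frac V{\eta n}.\qquad\square$$

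### C.2 Proof of Proposition 3.4

Let $W=\mathbb F_s^D$, with $\mu$ uniform. For $f=(u,v)\in\mathbb F_s^D\times\mathbb F_s$, set $\ell_f(x)=\mathbf 1\{\langle u,x\rangle=v\}$ on $W$. These are indicators of zero sets in a $(D+1)$-dimensional linear space of functions, so their VC dimension is at most $D+1$. For each pair $f,g$, add a point $z_{fg}$ outside $W$, with $\ell_h(z_{fg})=\mathbf 1\{h\notin\{f,g\}\}$.

Choose $f,g$ independently and uniformly, and take $P_0=\delta_{z_{fg}}$. Since $2\eta<1$, one of $f,g$ is optimal. Both excess risks are at most $\eta|Q\ell_f-Q\ell_g|$.

For uniform $f$, the variables $\ell_f(x)$, $x\in W$, are pairwise independent Bernoulli$(1/s)$. Hence

$$\mathbb E_{f,g}(Q\ell_f-Q\ell_g)^2\le\frac2s\sum_xQ(\{x\})^2\le2b^2s^{-D-1}.$$

So $|Q\ell_f-Q\ell_g|\le3bs^{-(D+1)/2}$ with probability at least $7/9$.

The two normal vectors are linearly independent with probability $(1-s^{-D})(1-s^{1-D})\ge3/4$. In that case, $d_\mu(f,g)^2=2(s^{-1}-s^{-2})\ge1/s$. Both events hold with probability greater than $1/2$. By averaging, some fixed pair $f,g$ achieves this probability over $Q$ alone. □

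### C.3 Sharpness of the exponent $2(q-1)/q$

Take $\ell_c(x)=(x-c)^2-x^2$ for rational $c\in[-1,1]$, and let $\mu$ be uniform on $W=[-1/4,1/4]$. With $\epsilon=1/(4n)$, put

$$P_0^\pm=(1-\epsilon)\delta_0+\epsilon\,\delta_{\pm\epsilon^{-1/q}}.$$

After a constant rescaling of the loss, both laws satisfy the assumptions of Theorem 4.2 with $a=1$ and universal $\kappa,V$.

For every $Q$, the two perturbed means lie in $[-1,1]$ and differ by at least $\frac23\epsilon^{1-1/q}$. The two $n$-sample laws are within $1/4$ in total variation. Excess risk equals squared distance to the mean. So for one of the two signs, any learner has excess risk at least $\frac19(4n)^{-2(q-1)/q}$ with probability at least $3/8$.

## D PROOFS FOR HEAVY-TAILED LEARNING

**Lemma D.1 (Trimmed selector).** *Assume the VC condition of Section 4 and $n>2K$. Let $q\in(1,2]$ and $\gamma\in(0,1]$. Suppose $P|\ell_f-\ell_g|^q\le B't^\gamma$ whenever $t\ge1/n$ and $\Delta_f,\Delta_g\le t$. Then, with probability at least $1-\delta$, we have $\Delta_{\widehat f}\le5\varepsilon$, where*

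$$\varepsilon=\frac1n+C_q(B'\log^2n)^{1/(q-\gamma)}(L/n)^{\frac{q-1}{q-\gamma}}.$$

*Proof.* Put $\zeta=L/n$. The relative VC inequalities (Boucheron et al., 2005, Theorem 5.1) give an event of probability at least $1-\delta$ on which

$$|P_nE-PE|\le C\big(\sqrt{\zeta\,PE}+\zeta\big) \tag{D.1}$$

for all sets $E=\{\ell_f-\ell_g>u\}$. We work on this event.

Let $h=\ell_f-\ell_g$ and $v=\|h\|_{L^q(P)}$. We may assume $v>0$. Let $\bar h$ be $h$ clipped to $[-\tau,\tau]$, where $\tau=v\zeta^{-1/q}$.

By Markov's inequality and (D.1), at most $K$ observations are clipped on each side. Hence $|\widehat D(f,g)-P_n\bar h|\le2K\tau/n\lesssim\tau\zeta$. The clipping bias satisfies $|Ph-P\bar h|\le v^q\tau^{1-q}=\tau\zeta$. Integrating (D.1) over level sets gives

$$|(P_n-P)\bar h|\lesssim\int_0^\tau\Big(\sqrt{\zeta\min\{1,(v/u)^q\}}+\zeta\Big)du\lesssim\tau\zeta\log n.$$

The last step uses that $u(v/u)^{q/2}$ is nondecreasing in $u$. Altogether,

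$$|\widehat D(f,g)-P(\ell_f-\ell_g)|\lesssim\|\ell_f-\ell_g\|_{L^q(P)}\,\zeta^{1-1/q}\log n.$$

Choose $f^\circ$ with $\Delta_{f^\circ}\le\varepsilon$. By the definition of $\varepsilon$, every $f$ satisfies

$$|\widehat D(f,f^\circ)-(\Delta_f-\Delta_{f^\circ})|\le\tfrac14\max\{\Delta_f,\varepsilon\}.$$

The statistic $\widehat D$ is antisymmetric, so $\sup_f\widehat D(f^\circ,f)\le5\varepsilon/4$. Therefore $\widehat D(\widehat f,f^\circ)\le9\varepsilon/4$. The previous display then gives $\Delta_{\widehat f}\le5\varepsilon$. □

*Proof of Theorem 4.2.* Since $P\le2(P_0+\bar Q)$, Assumption 4.1 gives $P|\ell_f-\ell_g|^q\le2\kappa^qD(t)^{2\gamma}$ whenever $\Delta_f,\Delta_g\le t$. Inserting (3.2) proves (4.1). Now apply Lemma D.1 with $B'=CB\log^{10}n$. The term $1/n$ is absorbed because $B\ge1$ and $(q-1)/(q-\gamma)\le1$. □

## E STUDENT-$t$ GEOMETRY

Let $T_i$ be the centered Student-$t_\nu$ density with scale $s_i$. Define

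$$\Psi_i(C)=\int\ell_C(x)\,T_i(x-z_i)\,dx,\qquad \Psi=(\Psi_1,\dots,\Psi_N).$$

The relative risk of the mixture is $\langle w,\Psi(C)\rangle$. Comparing minima of affine functions gives

$$|\ell_C(x)-\ell_{C'}(x)|\le2(\|x\|+\rho)\,d_{\rm perm}(C,C'),\qquad C,C'\in\mathcal C_\rho. \tag{E.1}$$

Let $\mathcal O\subset\mathbb R^{kd}$ be the open set of codebooks with distinct centers. By dominated convergence, $\Psi_i$ is differentiable on $\mathcal O$. Its derivative in direction $h=(h_1,\dots,h_k)$ is $(u_{C,h}*T_i)(z_i)$, where

$$u_{C,h}(x)=2\langle c_j-x,h_j\rangle\quad\text{on the Voronoi cell of }c_j.$$

### E.1 A dimension count

**Lemma E.1.** *Let $\Theta\subseteq\mathbb R^m$ be open, let $N>m$, and let $F_1,\dots,F_N:\Theta\times\mathbb R^d\to\mathbb R$. Suppose each $F_i(\theta,\cdot)$ is real-analytic and not identically zero. Suppose also that $F_i$ and all its $z$-derivatives are locally Lipschitz in $(\theta,z)$. Then, for almost every $(z_1,\dots,z_N)$, no $\theta$ satisfies $F_i(\theta,z_i)=0$ for all $i$.*

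*Proof.* At a zero of $F_i$, choose a nonvanishing $z$-derivative of minimal order. Write it as $\partial_l\widetilde F$, where $\widetilde F$ is a derivative of one lower order. Then $\widetilde F$ vanishes at that point.

On a small rational box around the point, $\widetilde F$ is Lipschitz and $|\partial_l\widetilde F|$ is bounded below. On the zero set of $\widetilde F$ in this box, the $l$-th coordinate of $z$ is therefore a Lipschitz function of $\theta$ and the other $d-1$ coordinates.

There are countably many choices of derivative and box. So the exceptional tuples lie in countably many Lipschitz images of subsets of $\mathbb R^{m+N(d-1)}$. These images are null, since $m+N(d-1)<Nd$. □

### E.2 Generic locations identify the codebook

**Lemma E.2.** *If $N>2kd$, then for almost every $(z_1,\dots,z_N)$, the map $\Psi$ is injective on $\mathcal O$ up to relabeling, and its derivative is injective at every point of $\mathcal O$.*

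*Proof.* We apply Lemma E.1 twice, with $m=2kd$ and $F_i(\theta,\cdot)=u_\theta*T_i$. The two families are:

- $u_\theta=\ell_C-\ell_{C'}$, where $C,C'\in\mathcal O$ differ as sets;
- $u_\theta=u_{C,h}$, where $C\in\mathcal O$ and $h\ne0$.

In both cases $u_\theta$ grows at most linearly and is nonzero on an open set. It remains to check three properties.

*Analyticity.* The function $z\mapsto T_i(x-z)$ extends holomorphically to $\|\operatorname{Im}z\|<s_i\sqrt\nu/2$. There it is $O((1+\|x\|)^{-\nu-d})$, locally uniformly in $z$. By Cauchy's estimates, so are its derivatives. Since $\nu>1$, the convolution $u_\theta*T_i$ is analytic.

*Nonvanishing.* Suppose $u*T_i=0$, where $u$ has linear growth. The density $T_i$ is a scale mixture of Gaussians, so its Fourier transform is positive, and smooth away from the origin.

Let $\phi$ be a Schwartz function whose Fourier transform has compact support away from the origin. Then $\phi=T_i*\chi$ for a Schwartz function $\chi$, so $u*\phi=0$. Hence the Fourier transform of $u$ is supported at the origin, and $u$ is almost everywhere a polynomial. By linear growth it is affine. Since $T_i$ is centered, $u=u*T_i=0$.

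*Lipschitz dependence.* For the first family, use (E.1) on a sufficiently large ball, together with the kernel bounds above.

For the second family, move $(C,h)$ by $r$ within a small neighborhood. Where the nearest center keeps its index, $u_{C,h}(x)$ changes by $O(r(1+\|x\|))$. The index can change only within distance $O(r(1+\|x\|))$ of a bisector, and there the change is $O(1+\|x\|)$. In the shell $2^l\le1+\|x\|<2^{l+1}$, this region has volume $O(r2^{ld})$. Its total contribution to any $z$-derivative of $F_i$ is

$$O\Big(r\sum_{l\ge0}2^{l(1-\nu)}\Big)=O(r).\qquad\square$$

### E.3 Proof of Theorem 5.1

Fix locations as in Lemma E.2. If the component $P_0$ is present, append the coordinate $P_0\ell_C$ to $\Psi$.

The function $v(w)=\min_{C\in\mathcal C_\rho}\langle w,\Psi(C)\rangle$ is concave, Lipschitz and positively homogeneous. Alexandrov's theorem states that a finite concave function on a Euclidean space has a second-order Taylor expansion at almost every point. By homogeneity, this holds at almost every $w$ in the interior of the simplex.

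Fix such a $w$. The expansion and the Lipschitz property give a finite $b>0$ such that

$$v(w+\xi)\ge v(w)+\langle\nabla v(w),\xi\rangle-b|\xi|^2\qquad\text{for all }\xi.$$

For any minimizer $C^\star$, the vector $\Psi(C^\star)$ is a supergradient of $v$ at $w$. It therefore equals $\nabla v(w)$. Since $\langle w+\xi,\Psi(C)\rangle\ge v(w+\xi)$,

$$\Delta(C)\ge\sup_\xi\big[-\langle\xi,\Psi(C)-\Psi(C^\star)\rangle-b|\xi|^2\big]=\frac{|\Psi(C)-\Psi(C^\star)|^2}{4b}. \tag{E.2}$$

Every minimizer lies in $\mathcal O$. Indeed, $P$ has full support, so moving a duplicated center to an unused point of the ball strictly lowers the risk.

By (E.2) and injectivity, $C^\star$ is unique up to relabeling. By (E.2) and injectivity of the derivative, (5.1) holds near $C^\star$. Away from the relabelings of $C^\star$, continuity and compactness bound $\Delta$ below by a positive constant. So (5.1) holds everywhere after decreasing $\lambda$.

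For each fixed $\lambda$, the parameters $(z,w)$ for which some $C^\star$ satisfies (5.1) form a closed set. The good set is therefore Borel, and Fubini's theorem completes the proof. □

### E.4 Proof of Corollary 5.2

By (E.1) and (5.1), whenever $\Delta(C),\Delta(C')\le t$,

$$\|\ell_C-\ell_{C'}\|_{L^q(P)}\le4(M_q+\rho)\sqrt{t/\lambda}.$$

Taking $C'=C^\star$ and centering gives (1.1) with $\gamma=q/2$.

Each set $\{\ell_C-\ell_{C'}>u\}$ is a union of $k$ intersections of $k$ halfspaces. These sets have VC dimension $O(dk^2\log(2k))$. Apply Lemma D.1 to a countable dense subset of $\mathcal C_\rho$, with $B'=[4(M_q+\rho)]^q\lambda^{-q/2}$. □
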